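# Characterizing the Order Induced by the Generalized Turing Test

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Generalized Turing Test (GTT) of Mitropolsky et al., $A\geq B$ means that an instance of $B$ cannot tell another $B$ from an imitating $A$. The test was proposed as a way to rank and train agents without benchmarks. We determine the ranking it produces, for arbitrary finite interactive agents that play optimally given what they know. The comparator is not transitive, but it has no strict cycles. Up to prompting and arbitrarily small noise, its transitive closure is the positive semidefinite order on *self-play matrices*, which record the joint behavior of two instances of one agent. We also give an exact formula for the least total distinguishing advantage along a chain of tests. It follows that scores consistent with the GTT exist, and that every continuous one gives an expert the same value as an agent that consistently invents its facts. Knowledge is lost slowly, however: $N$ successive perfect passes multiply benchmark error by $\Theta(\sqrt N)$ in the worst case. Allowing the imitator one query to a specimen collapses the ranking entirely.

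## 1 Introduction

Turing (1950) proposed to judge a machine by whether a human can tell it from another human. Mitropolsky et al. (2026) replace the human by an arbitrary agent $B$, and write $A\geq B$ when $A$ can pass for $B$ in the eyes of $B$. On nine language models, their test recovers much of the ordering given by standard benchmarks. Their work raises three questions. Does $\geq$ order agents at all? What does that order measure? Does an agent become more capable by climbing it?

We answer these questions under *optimal play*. Agents differ in what they know about a random world, and each player follows the best possible instructions. No other assumption is placed on their behavior.

Section 3.1 shows that transitivity fails already for agents that output one bit. Nevertheless, **perfect passes never form a strict cycle**, so the test does generate an ordering.

Our main result, in Section 3.2, **identifies this ordering exactly**. Let $M(A)$ be the matrix of joint answer probabilities of two instances of $A$. Chains of perfect passes lead from $A$ to agents arbitrarily close to $B$ if and only if
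$$M(GA)-M(B)\ \text{ is positive semidefinite for some prompted version } GA \text{ of } A.$$
This condition can be checked without letting $A$ and $B$ meet. Although a single test depends on what the two agents know in common, the ordering depends only on how each agrees with itself. We also compute the least total advantage of a chain of imperfect passes.

Section 3.3 draws the consequence for Turing Scores. There is a score that respects every perfect pass, but **no continuous score that does so can separate an expert from a consistent confabulator**.

Section 3.4 considers training, where each generation must pass the test against the previous one. **We prove a square-root law for the growth of benchmark error, with matching upper and lower bounds.** A fact known with error $\eta$ is guaranteed to survive for order $1/\eta^2$ generations, and no longer. Finally, Section 3.5 shows that with querying, every continuous consistent score is constant.

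## 2 Related Work

Mitropolsky et al. (2026) derive $A\geq C$ from $A\geq B\geq C$, with a loss in advantage, under several hypotheses. One is that $B$ statistically imitates $C$ as a distinguisher. They ask for weaker hypotheses and propose the GTT as a training objective. Rimoldi et al. (2026) pursue indistinguishability as a reward. Zhou (2026) observes empirically that self-play against reference-free judges can raise acceptance without raising accuracy.

Exact simulation of one information source by another is the order of Blackwell (1953), under which the higher source is at least as good for every decision problem. Judging a source against a peer is the subject of peer prediction. For agents that send one message, a single GTT comparison is an instance of the garbling order on joint distributions used by Kong (2021). Gao et al. (2016) show that peers can profit by coordinating on irrelevant signals. Our question differs because the judge changes at every link of a chain.

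Two mathematical precedents are close. Cherny and Grigoriev (2007) show that compositions of conditional expectations can approximately turn a bounded random variable into any other with the same law; see also Komisarski (2017). Our Lemma 11 is this phenomenon, in the form of the classical counter-current heat exchanger. It supplies Proposition 7 and the lower bound in Theorem 8. Our characterization goes further, since the GTT forgets everything beyond second moments. Theorem 4 resembles the convex Kantorovich–Rubinstein formula of Gozlan et al. (2017), which concerns one optimally chosen coupling and all convex Lipschitz potentials. Here the coupling is given, chains have any length, and the potentials are quadratic.

## 3 Theory of the Turing Ordering

An *interface* specifies finite question and answer alphabets and a finite number of rounds. The *behavior* of a protocol is a vector $x$ indexed by transcripts: $x(\tau)$ is the probability of giving the answers in $\tau$ when asked the questions in $\tau$. The behaviors on an interface form a polytope $K$, the convex hull of the deterministic ones.

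Any experiment on one instance has outcome probabilities linear in $x$. In particular, some vector $u$ satisfies $u\cdot x=1$ on $K$. We write $|x-y|$ for the largest difference in acceptance probability between $x$ and $y$ over such experiments.

**Definition 1.** The *world* $\omega$ is uniform on $[0,1]$, which we identify with $[0,1]^k$ when convenient. An *agent* is a measurable map $A$ from worlds to the behaviors on some interface. All instances share the world and use independent coins.

The world holds whatever an agent might know, such as facts, training data or passwords. Some uncertainty of this kind is necessary, since otherwise an optimal instruction could simply describe the target. For agents on the same interface, put $\operatorname{dist}(X,Y)=\mathbb E|X-Y|$.

Instructions are arbitrary randomized protocols that do not depend on the world. There are two kinds.

- A *wrapper* conducts a conversation while consulting one instance of an agent. It acts on behaviors as a linear map $G$, producing the agent $GA$. Wrappers are closed under composition, and those between two given interfaces form a polytope.
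- A *judge* converses with its own instance of the target and with the unknown interlocutor, in any interleaving, and then accepts or rejects. If these have behaviors $y$ and $x$ respectively, its acceptance probability $J(y,x)$ is bilinear. Judges also form a polytope.

If $J$ is a judge, so is $J(G\,\cdot,G\,\cdot)$. Thus our distinguishers can initiate imitation games recursively, as in Mitropolsky et al.

**Definition 2 (Turing Comparator under optimal play).** For agents $X,Y$ on the same interface, and arbitrary agents $A,B$, let
$$c(X,Y)=\tfrac12\max_J\mathbb E\,[J(Y,Y)-J(Y,X)],\qquad d(A,B)=\min_G c(GA,B).$$
The distinguisher in $\mathrm{GTT}(A,B)$ then succeeds with probability $\frac12+d(A,B)$. We write $A\geq_\epsilon B$ if $d(A,B)\le\epsilon$. If $d(A,B)=0$, we write $A\geq B$ and call this a *perfect pass*. We say that $A$ *simulates* $B$ if $GA=B$ almost surely for some $G$.

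**Definition 3.** The *self-play matrix* of $A$ is $M(A)=\mathbb E[AA^\top]$.

Its $(\tau,\tau')$ entry is the probability that two instances produce $\tau$ and $\tau'$ when asked the corresponding questions. We use the same notation for any random vector, and write $\succeq$ for the positive semidefinite order.

Put $\Delta=\mathbb E[(X-Y)Y^\top]$. Both $y(\tau')x(\tau)$ and its complement are judges, and $J(y,\cdot)$ is an experiment on one instance. Therefore
$$\tfrac12\max_{\tau,\tau'}|\Delta_{\tau\tau'}|\le c(X,Y)\le\tfrac12\operatorname{dist}(X,Y).\tag{1}$$
By bilinearity, $c(X,Y)=0$ exactly when $\Delta=0$, that is, when $X-Y$ has mean zero and is uncorrelated with $Y$. This holds whenever $Y$ is a conditional expectation of $X$. Expanding the square gives
$$M(X)-M(Y)=M(X-Y)+\Delta+\Delta^\top.\tag{2}$$
Hence a perfect pass with wrapper $G$ implies $M(GA)\succeq M(B)$.

### 3.1 Transitivity and Cycles

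**Proposition 1.** *There are agents with $A\geq B\geq C$ and $d(A,C)\geq1/16$.*

*Proof.* Let the world contain independent uniform signs $\theta_1,\theta_2$. Agents $A,B,C$ each output one sign, with conditional means $\theta_2$, $(\theta_1+\theta_2)/2$ and $\theta_1/2$ respectively. Both consecutive pairs have $\Delta=0$. Two instances of $C$ agree with probability $5/8$, while any imitation by $A$ agrees with $C$ with probability $1/2$. ∎

In games such as chess, failures of transitivity come with cycles. Here they do not.

**Theorem 2.** (Proof in Appendix B.1.) *If $A_1\geq A_2\geq\dots\geq A_n\geq A_1$, then all these agents simulate one another.*

No such statement holds at a fixed positive threshold. The proof is a password attack in which the password changes from one conversation to the next.

**Proposition 3.** (Proof in Appendix B.2.) *For every reflexive relation $R$ on $\{1,\dots,n\}$ and every $\epsilon>0$, there are agents with $d(A_i,A_j)\le\epsilon$ when $iRj$, and $d(A_i,A_j)\geq\frac12-\epsilon$ otherwise.*

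For imperfect passes, we therefore keep track of the advantages themselves.

### 3.2 What the Ordering Measures

**Definition 4.** The *chain advantage* is
$$D(A,B)=\inf\sum_{i=1}^N d(A_{i-1},A_i),$$
where the infimum is over all finite sequences of agents with $A_0=A$ and $A_N=B$.

This is the largest function below $d$ that satisfies the triangle inequality. By (1), it is continuous in each argument.

**Definition 5.** A *potential* on a closed convex set $C\subseteq K$ is a function $\varphi:C\to\mathbb R$ for which some judge $J$ satisfies
$$\varphi(y)-\varphi(x)\le J(y,y)-J(y,x)\qquad\text{for all }x,y\in C.\tag{3}$$

Potentials turn out to be convex quadratic functions (Lemma 13). Consequently, $\mathbb E\varphi(X)$ depends only on $M(X)$.

**Theorem 4.** (Proof in Appendix B.3.) *For all agents $A,B$,*
$$D(A,B)=\tfrac12\min_G\,\sup_\varphi\ \mathbb E\,[\varphi(B)-\varphi(GA)],$$
*where $\varphi$ ranges over potentials on the behavior polytope of $B$. In particular, $D(A,B)$ is determined by $M(A)$ and $M(B)$.*

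A *score* is a real function on agents that is continuous in $\operatorname{dist}$ on each interface. It is *consistent* if $A\geq B$ implies $S(A)\geq S(B)$. A score may depend on the world in any way, so it may use answer keys.

Let $B^{[\eta]}=(1-\eta)B+\eta\,\mathbb EB$. With probability $\eta$, an instance of this agent answers as $B$ would in a freshly drawn world.

**Theorem 5 (The Turing ordering).** *For all agents $A,B$, the following are equivalent.*

1. *For every $\eta\in(0,1)$, there is a finite chain of perfect passes $A\geq A_1\geq\dots\geq B^{[\eta]}$.*
2. *$S(A)\geq S(B)$ for every consistent score $S$.*
3. *$D(A,B)=0$.*
4. *$M(GA)\succeq M(B)$ for some wrapper $G$.*

The proof is in Appendix B.4. The hard direction builds a chain from the matrix inequality in three steps. Linear programming duality gives a cheap way to change the *distribution* of an agent's behavior. Repeated averaging then moves each behavior to the correct worlds. Finally, a little noise lets each imitator cancel its remaining advantage exactly.

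The noise cannot be removed from the statement. By Theorem 8 below, a finite chain of perfect passes preserves every fact known with zero error.

For an example, suppose that $B$ says "yes" with probability $3/4$ in half of the worlds and $1/4$ in the rest. Suppose that $B'$ says "yes" surely in one eighth of the worlds, says "no" surely in another eighth, and otherwise tosses a fair coin. Their self-play matrices coincide. They are therefore equivalent in the Turing ordering, whatever their answers are about.

### 3.3 Turing Scores

Write $\omega=(\theta,\theta',z)$, and let $B$ depend only on the "facts" $\theta$. Its *confabulator* is the agent $B^\circ=B(\theta')$. All instances of $B^\circ$ describe the same fictitious world, which is independent of the facts.

**Corollary 6.** (Proof in Appendix B.5.)

*(a) There is a score with $S(A)\geq S(B)-d(A,B)$ for all agents, and with $S(A)>S(B)$ whenever $A\geq B$ and $B\ngeq A$.*

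*(b) On each interface, every consistent score is a function of the self-play matrix. In particular, $S(B^\circ)=S(B)$.*

Part (b) does not follow merely from the symmetry between $\theta$ and $\theta'$. Blackwell's order has the same symmetry, yet optimal accuracy on any benchmark is monotone under it.

### 3.4 The GTT as a Training Objective

In this subsection we index agents by generation, so $A_i$ plays against $A_{i-1}$. By Theorem 2, each perfect pass is either a strict win or a change to an equivalent agent. A run of such passes can still erase everything the first agent knew about the facts.

**Proposition 7.** (Proof in Appendix B.6.) *For every $B$ as above and every $N\geq1$, there is a chain $B^\circ=A_N\geq\dots\geq A_0$ with $A_0=(1-s)B+sB^\circ$, where $s(\omega)\in[0,1]$ and $\mathbb E[s\mid\theta,\theta']\le1/\sqrt N$.*

No chain loses knowledge substantially faster. A *benchmark* consists of a random question $q$, independent of the world, and a correct answer $t(\omega,q)$. Both range over finite sets. A *solver* receives $q$, consults one instance of an agent, and outputs an answer. Let $\operatorname{err}(A)$ be the least error probability of a solver using $A$.

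**Theorem 8 (Square-root law).** (Proof in Appendix B.7.) *Let $N\geq1$. If $\operatorname{err}(A_0)\le\eta$ and $\sum_{i=1}^N d(A_i,A_{i-1})\le\epsilon$, then*
$$\operatorname{err}(A_N)\le13\,(\eta+2\epsilon)\sqrt N.$$
*Conversely, for all $\eta,\epsilon\geq0$ and $N\geq2$, some yes/no benchmark and some agents satisfying these hypotheses have*
$$\operatorname{err}(A_N)\geq\min\left\{\tfrac12,\ (\eta+2\epsilon)\sqrt{N-1}\right\}.$$

The upper bound is independent of the interfaces and of the number of possible answers. It needs only a simple distinguisher, which asks a benchmark question, answers it itself, and compares. Short chains of accurate passes therefore do preserve reliable knowledge. This is one reason a small universe of agents can show agreement between the GTT and benchmarks.

### 3.5 Querying Collapses the Ordering

To defeat passwords, Mitropolsky et al. let the imitator interact with a *specimen* of the target before the test. Write $A\geq^qB$ if $A$ passes perfectly when its wrapper may first make one query to a specimen.

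**Corollary 9.** *Every score consistent with $\geq^q$ is constant.*

*Proof.* Such a score $S$ is consistent with $\geq$, since the specimen may be ignored. Fix $A$ and $B$. Write $B=\sum_v\lambda_v v$ as a measurable convex combination of deterministic behaviors, for instance by triangulating $K$.

Let $P$ announce a label $v(\omega)$ that equals $v$ with probability $\mathbb E\lambda_v$. Let $G$ read the label and adopt that behavior. By Jensen's inequality,
$$M(GP)=\sum_v\mathbb E[\lambda_v]\,vv^\top\succeq M(B),$$
so $S(P)\geq S(B)$ by Theorem 5. Also $A\geq^qP$, because $A$ can repeat the specimen's label. Hence $S(A)\geq S(B)$ for all $A,B$. ∎

## 4 Discussion and Future Work

Under optimal play, the GTT generates an ordering, and that ordering measures self-agreement. A training loop that only requires each generation to pass against its predecessor can therefore drift away from the facts, at the rate given by Theorem 8. Testing every generation against the original agent avoids this drift, since the theorem then applies with $N=1$.

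Letting the distinguisher consult more copies of itself does not help. Each step of Proposition 7 is a conditional expectation, so it fools even a judge that is told the target's behavior exactly.

Two questions remain open. How long must the chains in Theorem 5 be in general? What replaces the self-play matrix when players are limited by running time as well as by knowledge?

## Appendix A: Limitations

Our comparator quantifies over all instructions, whereas Mitropolsky et al. fix the instructions and observe how agents respond. We do not claim that current language models play optimally. Interfaces are finite and computation is free. The characterization concerns the universe of all agents, and a particular finite universe need not contain the intermediate agents we construct. Theorem 8 covers benchmarks with one correct answer per question.

## Appendix B: Proofs

### B.1 Proof of Theorem 2

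**Lemma 10.** *If $A\geq B$ and $M(HB)\succeq M(A)$ for some wrapper $H$, then $B$ simulates $A$.*

*Proof.* Let $G$ be the passing wrapper, $\Gamma=HG$ and $M=M(A)$. By (2),
$$\Gamma M\Gamma^\top=M(HB)+M(\Gamma A-HB)\succeq M+M(\Gamma A-HB).\tag{4}$$
Let $V$ be the range of $M$, and let $K$ be the behavior polytope of $A$. Then $A\in V$ almost surely and $V\subseteq\operatorname{span}K$. The range of $\Gamma M\Gamma^\top$ is $\Gamma V$, which contains $V$ by (4). Thus $\Gamma V=V$.

Restrict all maps to $V$, where $M$ is positive definite. The powers of $\Gamma$ preserve $K$, so they are bounded on $V$, and $|\det\Gamma|\le1$. The matrix $O=M^{-1/2}\Gamma M^{1/2}$ satisfies $OO^\top\succeq I$ and $\det(OO^\top)\le1$. It is therefore orthogonal.

This has two consequences. First, $\Gamma M\Gamma^\top=M$, so (4) gives $\Gamma A=HB$ almost surely. Second, compactness of the orthogonal group gives integers $n_j\geq1$ with $\Gamma^{n_j}\to I$ on $V$. Hence $\Gamma^{n_j-1}HB\to A$ almost surely. Any limit point of the wrappers $\Gamma^{n_j-1}H$ maps $B$ to $A$. ∎

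Now take a cycle, with indices modulo $n$, and fix a link $A_i\geq A_{i+1}$. Composing the wrappers of the other links gives $H$ with $M(HA_{i+1})\succeq M(A_i)$. By the lemma, $A_{i+1}$ simulates $A_i$. This holds for every $i$, and simulation is transitive. ∎

### B.2 Proof of Proposition 3

The world colors $m$ strings independently. A string receives each color $1,\dots,n$ with probability $p$, and is otherwise blank. A string of color $i$ is a *friend* of $j$ if $iRj$, and a *foe* otherwise. Agent $A_j$ sends a uniformly random string of color $j$, or a fixed string if there is none. It then classifies one submitted string as blank, friend or foe.

Fix $p$ and let $m\to\infty$. Each color class has size $(1+o(1))pm$ in probability. Up to $o(1)$ in total variation, we may therefore first draw the strings of the two underlying instances, uniformly and distinct, then plant their colors, and color the rest independently. Each other string named by a player is blank except with probability $np$.

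Suppose that $iRj$. Let $A_i$ imitate $A_j$ by sending its own string and replacing the answer "foe" by "friend". The judge makes two classification queries. In either branch of the test, except with probability $2np+o(1)$, the answer is "friend" on the two planted strings and "blank" elsewhere. Thus $d(A_i,A_j)\le2np+o(1)$.

Suppose instead that $iRj$ fails. Let the judge submit the interlocutor's string to its own instance and accept on "friend". It accepts $A_j$ with probability $1-o(1)$. The imitator's own string is a foe, and it names at most two others: its query and its output. It is accepted with probability at most $2np+o(1)$. Thus $d(A_i,A_j)\geq\frac12-np-o(1)$.

Take $p$ small and then $m$ large. ∎

### B.3 Proof of Theorem 4

**Lemma 11 (Counter-current exchange).** *Give the $2n$ points of $S=\{S_1,\dots,S_n\}$ and $T=\{T_1,\dots,T_n\}$ equal probability. There are functions $h_0=\mathbf 1_S,h_1,\dots,h_{2n-1}$, each a conditional expectation of the previous one, such that $|h_{2n-1}-\mathbf 1_T|$ has average at most $1/\sqrt{2n}$ on each of $S$ and $T$.*

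*Proof.* At step $k$, average the values on every pair $\{S_i,T_j\}$ with $i+j=k+1$. The common value $a(i,j)$ just after this averaging satisfies
$$a(i,j)=\tfrac12a(i,j-1)+\tfrac12a(i-1,j),\qquad a(i,0)=1,\quad a(0,j)=0.$$
So $a(i,j)$ is the probability that a fair coin shows $j$ tails before $i$ heads.

Let $W$ count the heads before the $n$th tail. It has mean $n$ and variance $2n$. The final average on $S$ is
$$\frac1n\sum_{i=1}^n\Pr[W<i]=\frac{\mathbb E(n-W)_+}{n}=\frac{\mathbb E|W-n|}{2n}\le\frac1{\sqrt{2n}}.$$
Averaging preserves the total, so the average deficit on $T$ is the same. ∎

For a closed convex set $C\subseteq K$ and $C$-valued agents $X,Y$, let
$$\Phi_C(X,Y)=\tfrac12\sup_{\varphi\text{ a potential on }C}\mathbb E[\varphi(Y)-\varphi(X)].$$
By (3), potentials satisfy $|\varphi(x)-\varphi(y)|\le|x-y|\le1$. Hence $\Phi_C$ is continuous in $X$ and $Y$.

**Lemma 12.** *The infimum of $\sum_i c(Z_{i-1},Z_i)$ over finite sequences of $C$-valued agents from $X$ to $Y$ is at most $\Phi_C(X,Y)$.*

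*Proof.* Call this sum the *cost* of the sequence. By (1) and continuity, we may assume that $X$ and $Y$ take finitely many values. Let $\mu$ and $\nu$ be their laws.

*Step 1: if $\mu=\nu$, the infimum is zero.* The numbers $\Pr[X=x,Y=y]$ form a circulation, which decomposes into finitely many weighted cycles. The world has no atoms, so each cycle is realized by permuting values among sets of equal measure. Permutations are products of transpositions. It therefore suffices to swap a constant value $x$ on one set with a constant value $y$ on a disjoint set of equal measure.

Cut each set into $n$ equal cells. On these cells use the values $h_kx+(1-h_k)y$ from Lemma 11, and leave the agent unchanged elsewhere. Each step is a conditional expectation, so it costs zero. By (1), one more step completes the swap at cost at most $1/\sqrt{2n}$. Let $n\to\infty$.

*Step 2: flows give sequences.* Let $F\subseteq C$ be a finite set containing both supports. A *flow* is a function $w:F\times F\to[0,\infty)$ with
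$$\sum_xw(x,z)-\sum_yw(z,y)=\nu(z)-\mu(z)\qquad(z\in F).$$
For example, $\mu\otimes\nu$ is a flow. Put
$$\gamma(F)=\min_w\max_J\sum_{x,y}w(x,y)\,[J(y,y)-J(y,x)].$$
We claim that the infimum of the costs is at most $\gamma(F)/2$.

Fix an optimal $w$ and $\delta\in(0,1)$. Let $\rho$ be uniform on $F$, and set
$$\mu_j=(1-\delta)\left[(1-j/n)\mu+(j/n)\nu\right]+\delta\rho\qquad(0\le j\le n).$$
Change $X$ on a set of measure at most $\delta$ to obtain $Z_0$ with law $\mu_0$.

Given $Z_j$ with law $\mu_j$, choose for each $(x,y)$ a subset of $\{Z_j=x\}$ of measure $(1-\delta)w(x,y)/n$. These sets can be chosen disjoint when $n$ is large, because $\mu_j(x)\geq\delta/|F|$. Change the value to $y$ on the set chosen for $(x,y)$. The resulting agent $Z_{j+1}$ has law $\mu_{j+1}$, and
$$c(Z_j,Z_{j+1})=\frac{(1-\delta)\gamma(F)}{2n}.$$

Finally, change $Z_n$ on a set of measure at most $\delta$ so that it has law $\nu$, and reach $Y$ by Step 1. The total cost is at most $\gamma(F)/2+\delta$, plus an arbitrarily small term. This proves the claim.

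*Step 3: duality.* Judges form a polytope, so $\gamma(F)$ is the value of a finite linear program. Introduce a multiplier $\varphi(z)$ for each conservation constraint. The dual program is
$$\gamma(F)=\max\left\{\mathbb E[\varphi(Y)-\varphi(X)]\ :\ (J,\varphi)\text{ satisfies (3) on }F\right\}.$$

Let $\gamma=\inf_F\gamma(F)$. For each $F$, consider the pairs of a judge $J$ and a function $\varphi:C\to[-1,1]$ that satisfy (3) on $F$ and have objective at least $\gamma$. This set is closed in the product topology. It is nonempty, since we may subtract a constant from a dual optimum and extend it by zero.

These sets shrink as $F$ grows, so by Tychonoff's theorem they have a common point. That point gives a potential on $C$ with objective at least $\gamma$. Hence $\gamma/2\le\Phi_C(X,Y)$. ∎

We now prove the theorem. Let $D'(A,B)=\min_G\Phi_K(GA,B)$, where $K$ is the behavior polytope of $B$. The minimum exists by continuity and compactness. Since $d(A,GA)=0$, Lemma 12 gives $D\le D'$.

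For the reverse inequality, (3) gives $D'\le d$. If $\varphi$ is a potential with judge $J$, then $\varphi\circ H$ is a potential with judge $J(H\,\cdot,H\,\cdot)$. For any third agent $B'$,
$$\varphi(B')-\varphi(HGA)=[\varphi(B')-\varphi(HB)]+[(\varphi\circ H)(B)-(\varphi\circ H)(GA)].$$
Taking optimal $G$ and $H$ shows that $D'(A,B')\le D'(A,B)+D'(B,B')$. Summing along any chain now gives $D'\le D$. The last sentence of the theorem follows from Lemma 13 below. ∎

### B.4 Proof of Theorem 5

We first note that $u^\top(M(X)-M(Y))u=0$. If $M(X)\succeq M(Y)$, this forces $(M(X)-M(Y))u=0$, which says that $\mathbb EX=\mathbb EY$. Thus
$$M(X)\succeq M(Y)\iff \mathbb EX=\mathbb EY\ \text{ and }\ \operatorname{Cov}X\succeq\operatorname{Cov}Y.\tag{5}$$

**Lemma 13.** *Every potential on $C$ is a convex quadratic function. Moreover, $\Phi_C(X,Y)=0$ if and only if $M(X)\succeq M(Y)$.*

*Proof.* Applying (3) in both directions gives
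$$J(x,y-x)\le\varphi(y)-\varphi(x)\le J(y,y-x).$$
In particular, $J(v,v)\geq0$ for $v\in C-C$, and hence on the linear span of $C-C$. Summing these inequalities over ever finer subdivisions of a segment in $C$ gives
$$\varphi(m+v)=\varphi(m)+J(m,v)+\tfrac12J(v,v).$$
This proves the first statement.

Suppose that $M(X)\succeq M(Y)$, and take $m$ to be the common mean. By (5), $\operatorname{Cov}X-\operatorname{Cov}Y=\sum_kv_kv_k^\top$, with each $v_k$ in the span of $C-C$. So $\mathbb E[\varphi(X)-\varphi(Y)]=\frac12\sum_kJ(v_k,v_k)\geq0$. Since $0$ is a potential, $\Phi_C(X,Y)=0$.

Conversely, fix a vector $\ell$. For small $a>0$, the form $\frac12+a(\ell\cdot y)(\ell\cdot x)$ is a judge, because it is a mixture of the judges $\frac12\pm\frac12y(\tau')x(\tau)$. It witnesses that $\frac a2(\ell\cdot x)^2$ is a potential. Thus $\Phi_C(X,Y)=0$ implies $\ell^\top M(X)\ell\geq\ell^\top M(Y)\ell$. ∎

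Statement 1 implies statement 2 by continuity. Statement 2 implies statement 3 because $-D(\cdot,B)$ is a consistent score. Statement 3 implies statement 4 by Theorem 4 and Lemma 13. It remains to derive statement 1 from statement 4.

Put $X=GA$ and $m=\mathbb EX=\mathbb EB$. Let $L$ be the range of $\operatorname{Cov}X$, and let $C=K\cap(m+L)$. By (5), both $X$ and $B$ lie in $C$ almost surely. If $L=\{0\}$, then $X=B^{[\eta]}$ and we are done.

Otherwise, $m$ is an interior point of $C$ relative to $m+L$. Indeed, a supporting hyperplane through the mean would contain $X$ almost surely, whereas $\operatorname{Cov}X$ is positive definite on $L$. We use Euclidean coordinates on $m+L$ with origin $m$.

*Step 1: every affine map $R$ of $m+L$ with small enough coefficients agrees on $C$ with a wrapper.* Since $u\cdot x=1$, in the original coordinates we can write
$$R(x)=m+\sum_\tau x(\tau)v_\tau\qquad(x\in C),$$
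with small vectors $v_\tau\in L$. Let $k$ be the number of transcripts. The wrapper picks $\tau$ uniformly and asks its instance the questions of $\tau$. If the answers match $\tau$, it adopts the behavior $m+kv_\tau$, which lies in $C$ when $v_\tau$ is small. Otherwise it adopts $m$. Its behavior is $R(x)$.

*Step 2: noise preserves perfect passes.* Suppose that $U\geq V$ with wrapper $H$. Then $H\,\mathbb EU=\mathbb EV$, so
$$HU^{[t]}-V^{[t]}=(1-t)(HU-V).$$
This has mean zero and is uncorrelated with $V^{[t]}$. Hence $U^{[t]}\geq V^{[t]}$. Note also that $(V^{[s]})^{[t]}=V^{[s+t-st]}$.

*Step 3: a nondegenerate target.* Choose a bounded $L$-valued function $\xi$ of the world that has mean zero, has identity covariance on $L$, and is uncorrelated with $B$. It exists because the bounded functions orthogonal to finitely many given functions form an infinite-dimensional space. Put
$$Y=B^{[\eta/2]}+\sigma\xi.$$
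For small $\sigma>0$, this agent is $C$-valued, and on $L$,
$$\sigma^2I\preceq\operatorname{Cov}Y=(1-\eta/2)^2\operatorname{Cov}B+\sigma^2I\preceq\operatorname{Cov}X.$$
Also $Y\geq B^{[\eta/2]}$, using the identity wrapper.

*Step 4: a nearly perfect chain.* By Lemmas 12 and 13, for every $\delta>0$ there are $C$-valued agents $X=Z_0,\dots,Z_N=Y$ with $\sum_ic_i\le\delta$, where $c_i=c(Z_{i-1},Z_i)$. Below, implied constants may depend on $X$, $K$ and $\sigma$, but not on $\delta$ or the chain.

By (1), both $\mathbb EZ_{i-1}-\mathbb EZ_i$ and $\Lambda_i=\operatorname{Cov}(Z_{i-1}-Z_i,Z_i)$ are $O(c_i)$. Hence every $\mathbb EZ_i$ is within $O(\delta)$ of $m$. Summing (2) from step $i+1$ to step $N$ gives $M(Z_i)\succeq M(Y)-O(\delta)I$. For small $\delta$, it follows that
$$\Sigma_i:=\operatorname{Cov}Z_i\succeq\tfrac12\sigma^2I\quad\text{on }L,\text{ for every }i.$$

*Step 5: making each pass perfect.* Set $s_i=\kappa c_i$, with $\kappa$ a large constant. We claim that $Z_{i-1}\geq Z_i^{[s_i]}$. This is immediate if $c_i=0$. Otherwise define, in the centered coordinates,
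$$T_i(x)=\mathbb EZ_i+(1-s_i)\,\Sigma_i(\Sigma_i+\Lambda_i)^{-1}(x-\mathbb EZ_{i-1}).$$
Since $\operatorname{Cov}(Z_{i-1},Z_i)=\Sigma_i+\Lambda_i$, the variable $T_i(Z_{i-1})$ has mean $\mathbb EZ_i$, and its covariance with $Z_i$ is $(1-s_i)\Sigma_i$. The same is true of $Z_i^{[s_i]}$. Their difference therefore has mean zero and is uncorrelated with $Z_i^{[s_i]}$.

To see that $T_i$ is implemented by a wrapper, write $T_i(x)=(1-s_i)x+s_iR_i(x)$. Then
$$R_i(x)=\mathbb EZ_i+\frac{1-s_i}{s_i}\Big[\mathbb EZ_i-\mathbb EZ_{i-1}-\Lambda_i(\Sigma_i+\Lambda_i)^{-1}(x-\mathbb EZ_{i-1})\Big].$$
By Step 4, the coefficients of $R_i$ are $O(\delta+1/\kappa)$. Choose $\kappa$ large and then $\delta$ small, with $\kappa\delta\le\eta/2$. Step 1 implements $R_i$, and mixing it with the identity implements $T_i$. This proves the claim.

By Step 2, these passes concatenate to
$$A\geq X\geq Z_1^{[t_1]}\geq\dots\geq Y^{[t_N]}\geq\big(B^{[\eta/2]}\big)^{[t_N]},$$
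where $1-t_i=\prod_{j\le i}(1-s_j)$. Since $t_N\le\kappa\delta\le\eta/2$, the last agent is $B^{[\eta']}$ for some $\eta'\le\eta$. It simulates $B^{[\eta]}$ by mixing in the constant behavior $m$. ∎

### B.5 Proof of Corollary 6

There are countably many interfaces up to renaming, and the agents on each form a separable space. Let $C_1,C_2,\dots$ include a dense set on every interface, and put
$$S(A)=-\sum_{j\geq1}2^{-j}D(A,C_j).$$
This is continuous, and the triangle inequality gives $S(A)\geq S(B)-d(A,B)$.

Suppose that $A\geq B$ and $S(A)=S(B)$. Each inequality $D(A,C_j)\le D(B,C_j)$ must then be an equality. Passing to a sequence of the $C_j$ that converges to $A$ gives $D(B,A)=0$. By Theorem 5 and Lemma 10, $B$ simulates $A$, so $B\geq A$. This proves (a).

For (b), apply Theorem 5 in both directions with the identity wrapper. The agents $B$ and $B^\circ$ have the same law, so they have the same self-play matrix. ∎

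### B.6 Proof of Proposition 7

Let $n=\lceil N/2\rceil$, $\theta_-=\min(\theta,\theta')$ and $\theta_+=\max(\theta,\theta')$. Assign the world to the cell $S_{\lceil nz\rceil}$ if $\theta'<\theta$, and to $T_{\lceil nz\rceil}$ otherwise. The cell is uniform and independent of $(\theta_-,\theta_+)$. With $h_k$ from Lemma 11, put
$$Z_k=h_kB(\theta_-)+(1-h_k)B(\theta_+).$$
Then $Z_0=B^\circ$. Each $Z_k$ is a conditional expectation of $Z_{k-1}$, so $Z_{k-1}\geq Z_k$.

The last agent is $(1-s)B+sB^\circ$, with $s=|h_{2n-1}-\mathbf 1_T|$. By Lemma 11, $\mathbb E[s\mid\theta,\theta']\le1/\sqrt{2n}\le1/\sqrt N$. The chain has $2n-1\le N$ steps, and we repeat an agent if necessary. ∎

### B.7 Proof of Theorem 8

*Upper bound.* Let $\epsilon_i=d(A_i,A_{i-1})$, attained by the wrapper $G_i$. Fix an optimal solver for $A_0$. Let $f_i(\omega,q)$ be its vector of answer probabilities when it uses the agent $G_1\cdots G_iA_i$. Norms below are Euclidean, and expectations are over $\omega$ and $q$.

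Consider the following judge for the $i$th test. It samples $q$, runs the solver through $G_1\cdots G_{i-1}$ on both its own instance and the interlocutor, and accepts if the answers agree. This gives
$$\mathbb E\langle f_{i-1},f_{i-1}-f_i\rangle\le2\epsilon_i.$$
Let $r_i=1-\mathbb E\|f_i\|^2$ be the probability that two instances disagree. Expanding the square gives
$$\mathbb E\|f_i-f_{i-1}\|^2\le r_{i-1}-r_i+4\epsilon_i.$$
Two instances can disagree only if one is wrong, so $r_0\le2\eta$. With $U=2\eta+4\epsilon$, summation yields
$$r_i\le U\ \text{ for all }i,\qquad\sum_{i=1}^N\mathbb E\|f_i-f_{i-1}\|^2\le U.\tag{6}$$

Let $e_i(\omega,q)$ be the probability of a wrong answer under $f_i$. Then $|e_i-e_{i-1}|\le\|f_i-f_{i-1}\|$. Two instances disagree whenever exactly one is right, so
$$\mathbb E[e_i(1-e_i)]\le U/2,\qquad\mathbb E[e_i^2(1-e_i)^2]\le U/8.\tag{7}$$

We now use a function that is flat at both $0$ and $1$, a device familiar from the theory of phase transitions (Modica, 1987). Let $\psi(e)=3e^2-2e^3$. On $[0,1]$,
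$$\psi'(e)=6e(1-e),\qquad|\psi''|\le6,\qquad e-e(1-e)\le\psi(e)\le\tfrac98e.$$
Taylor's theorem, Cauchy–Schwarz and (7) give
$$\mathbb E[\psi(e_i)-\psi(e_{i-1})]\le6\sqrt{U/8}\,\sqrt{\mathbb E\|f_i-f_{i-1}\|^2}+3\,\mathbb E\|f_i-f_{i-1}\|^2.$$
Sum over $i$, and apply Cauchy–Schwarz again with (6). We obtain
$$\operatorname{err}(A_N)\le\mathbb Ee_N\le\frac U2+\frac98\eta+\frac3{\sqrt2}U\sqrt N+3U\le13(\eta+2\epsilon)\sqrt N.$$

*Lower bound.* We may assume that $\eta+2\epsilon>0$. Let the benchmark ask for a uniform bit $t(\theta)$, and let $B$ announce this bit. Take an event $E$, independent of $(\theta,\theta',z)$, with probability
$$p=\min\{1,\ 2(\eta+2\epsilon)\sqrt{N-1}\}.$$
Define $A_N,\dots,A_1$ by using the $(N-1)$-step chain of Proposition 7 on $E$, and using $B$ outside $E$. Every step is still a conditional expectation, and hence a perfect pass.

The output of $A_N$ is $t(\theta)$ flipped with probability $p/2$, independently of $t(\theta)$. So $\operatorname{err}(A_N)=p/2$. The output of $A_1$ is wrong with probability
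$$e\le\frac{p}{2\sqrt{N-1}}\le\eta+2\epsilon.$$
Finally, put $a=\eta/(\eta+2\epsilon)$ and $A_0=(1-a)B+aA_1$. Then $\operatorname{err}(A_0)\le ae\le\eta$, and (1) gives $d(A_1,A_0)\le(1-a)e/2\le\epsilon$. ∎
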